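# A Short Proof of the Regret Bound for Linear Prediction with Costly Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the regret bound of Zolghadr et al. (2013, Theorem 2.4) for *online probing* with linear predictors and quadratic losses. Once the label is treated as one more feature, a single Cauchy–Schwarz inequality controls both the range and the variance of the loss estimates. Coordinatewise rounding replaces covering numbers.

The source contains the theorem in two forms: the bound it states, and a weaker bound that its proof derives. We prove the derived bound under the same assumptions. We prove the stated bound for $\ell_p$-bounded features with $1\le p\le2$, whereas the original argument reaches only $p=1$. We also show that the stated bound is false for general norms, whatever algorithm is used.

## 1 Introduction

In this paper we revisit free-label online probing, a prediction problem in which features must be paid for. A sequence of examples $(x_t,y_t)\in\mathcal X\times\mathbb R$, with $\mathcal X\subset\mathbb R^d$, is fixed in advance. In round $t$ the learner selects a set $S_t$ of features and pays a known price $c_i\ge0$ for each $i\in S_t$. It sees the selected features, predicts $\hat y_t$, and then sees $y_t$.

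The competitors are weight vectors $w\in\mathcal W$. Each pays $c(w)=\sum_{i\in s(w)}c_i$ per round for its support $s(w)=\{i:w_i\ne0\}$. The regret is

$$R_T=\sum_{t=1}^T\Big\{(\hat y_t-y_t)^2+\sum_{i\in S_t}c_i\Big\}-\inf_{w\in\mathcal W}\sum_{t=1}^T\Big\{(\langle w,x_t\rangle-y_t)^2+c(w)\Big\}.$$

For example, the features may be laboratory tests. The difficulty is that the learner can find out whether a test is worth its price only by ordering it.

Zolghadr et al. (2013) showed that, although there are $2^d$ possible purchases, their algorithm LQDExp3 has regret polynomial in $d$. We take this result, their Theorem 2.4, as the main theorem of that paper. Their other upper bounds apply existing algorithms for side observations and label-efficient prediction, and we do not treat them here.

The hypotheses of the theorem, which we keep throughout, are that $\mathcal W$ is convex and that, for some norm and its dual,

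$$\|x\|\le x_{\lim}\ \text{ on }\mathcal X,\qquad \|w\|_*\le w_{\lim}\ \text{ on }\mathcal W,\qquad |y_t|\le y_{\lim}\doteq w_{\lim}x_{\lim},$$

where $w_{\lim},x_{\lim}>0$. For $T\ge2$, let

$$\Phi(K)=\sqrt{Td\,(4y_{\lim}^2+\|c\|_1)\,(K^2+2y_{\lim}K+4y_{\lim}^2+\|c\|_1)\ln T}.$$

The source has $\ln(E_{\mathcal G}T)$ in place of $\ln T$, where $E_{\mathcal G}\ge1$ is a geometric constant that equals $1$ for $\ell_p$ norms. We will not need it. With $C$ a universal constant, the theorem appears in the source in two forms.

- The **stated bound** is $\mathbb E[R_T]\le C\,\Phi(y_{\lim})$.
- The **derived bound**, with which the proof ends (their equation (19)), is $\mathbb E[R_T]\le C\,\Phi(W_\infty X_1)$. Here $W_\infty=\sup_{\mathcal W}\|w\|_\infty$ and $X_1=\sup_{\mathcal X}\|x\|_1$.

The derivation there also assumes

$$\sum_{i=1}^d|w_ix_i|\le y_{\lim}\qquad(w\in\mathcal W,\ x\in\mathcal X),\tag{1}$$

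which holds for all $\ell_p$ norms. The two forms differ substantially: for Euclidean balls, $W_\infty X_1=\sqrt d\,y_{\lim}$.

In Section 2 we prove, for the same algorithm, the derived bound under (1) and the stated bound for $\ell_p$ norms with $1\le p\le2$ (Theorem 2.1). We do not prove the stated bound for every norm, because it is false: for $p=\infty$, every algorithm can be forced to have regret $\Omega(d\sqrt T)$ (Theorem 2.2). All proofs are in the appendix. The proof of the regret bound is Appendix A.1 and does not use the lower bound.

### 1.1 Related Work

The algorithm and its loss estimates are due to Zolghadr et al. (2013), and related estimates appear in Cesa-Bianchi et al. (2010). The original proof is the only earlier proof of the theorem that we know. Like it, we use the exponential-weights potential of Auer et al. (2002). We replace its two problem-specific parts.

- *Loss estimates.* The original proof treats linear and quadratic terms separately. For each, it constructs a pointwise envelope, averages the envelope, and bounds an absolute first moment (their Lemma A.2.2). Another calculation bounds the range. Here inequality (7) does all of this work.
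- *Discretization.* The original proof takes a minimal cover for each support, compares these covers through $E_{\mathcal G}$, and invokes a covering-number bound. Here we round each coordinate away from zero, which preserves supports automatically.

Two of our devices are borrowed. Writing a second moment by means of an independent copy of the action is familiar from semi-bandit problems (e.g., Neu and Bartók, 2013). Condition (2) below is an elementary change of density, of the kind used in Banach space factorization (Maurey, 1974).

Foster et al. (2016) and Cao et al. (2026) study a hard limit on the number of observed features instead of prices. Their bounds that are polynomial in both dimension and sparsity use extra, uniformly sampled features in every round. In online probing, those features would add a cost linear in $T$.

Our lower bound uses the change-of-measure method of Auer et al. (2002). As in Cao et al. (2026), the features are noisy copies of the label, but we plant a correlated pair where they plant one better feature. Using shared noise to conceal differences between actions is also a known idea (e.g., Cohen et al., 2017).

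## 2 Free-Label Probing

### 2.1 Linear Prediction with Quadratic Losses

The norms enter the analysis through one condition. Call $K\ge0$ *admissible* if for every $x\in\mathcal X$ there is a probability vector $(a_1,\dots,a_d)$ such that

$$\sum_{i=1}^d\frac{(w_ix_i)^2}{a_i}\le K y_{\lim}\qquad\text{for all }w\in\mathcal W.\tag{2}$$

We allow $a_i=0$ only if $x_i=0$, and omit such terms. The algorithm does not need to know $a$. In the Euclidean case, $a_i=x_i^2/\|x\|_2^2$ makes the left side at most $\|w\|_2^2\|x\|_2^2\le y_{\lim}^2$. More generally:

**Lemma 2.1.** *(a) If $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le2$, then $K=y_{\lim}$ is admissible. (b) For any norm, if (1) holds, then $K=W_\infty X_1$ is admissible.*

We now make the label a free feature with index $0$. Set $x_{t,0}=y_t$, $w_0=-1$ and $c_0=0$, so that every support contains $0$. The prediction loss of $w$ becomes

$$\ell_t(w)=\Big(\sum_{i=0}^d w_ix_{t,i}\Big)^2=\sum_{i,j\in s(w)}w_iw_jx_{t,i}x_{t,j}.$$

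Let $K$ be admissible, and let $a$ be the vector that (2) provides for $x_t$. The probability vector $(b_0,\dots,b_d)=\frac12(1,a_1,\dots,a_d)$ satisfies

$$\Big(\sum_{i=0}^d|w_ix_{t,i}|\Big)^2\le\sum_{i=0}^d\frac{(w_ix_{t,i})^2}{b_i}\le B\doteq2y_{\lim}(K+y_{\lim})\qquad(w\in\mathcal W),\tag{3}$$

where the first inequality is Cauchy–Schwarz.

Suppose the learner draws $W_t$ from a distribution $p_t$ on a finite set $\mathcal W'\subset\mathcal W$ and buys $s(W_t)$. Let $q_t(i,j)$ be the probability under $p_t$ that $i,j\in s(W_t)$. In this notation, the estimate of Zolghadr et al. (their equation (6)) is

$$\tilde\ell_t(w)=\sum_{i,j\in s(w)\cap s(W_t)}\frac{w_iw_jx_{t,i}x_{t,j}}{q_t(i,j)}.\tag{4}$$

Write $\mathbb E_t$ for expectation conditional on the rounds before $t$.

**Lemma 2.2.** *Suppose that $q_t(i,j)\ge\gamma>0$ whenever $i,j\in s(w)$ for some $w\in\mathcal W'$. Let $V_t$ be a second draw from $p_t$, conditionally independent of $W_t$. Then, for all $w\in\mathcal W'$,*

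$$\mathbb E_t[\tilde\ell_t(w)]=\ell_t(w),\qquad|\tilde\ell_t(w)|\le B/\gamma,\qquad\mathbb E_t[\tilde\ell_t(V_t)^2]\le B^2.$$

The idea is that a pair $i,j$ contributes to $\tilde\ell_t(V_t)$ only if both draws contain it. This has probability $q_t(i,j)^2$, which exactly cancels the squared importance weight.

### 2.2 LQDExp3 and Its Regret

---

**Algorithm 1** LQDExp3 (Zolghadr et al., 2013)

**Parameters:** $\eta>0$, $\gamma\in(0,1]$, a finite set $\mathcal W'\subset\mathcal W$, a distribution $\mu$ on $\mathcal W'$.

**Initialization:** $u_1\equiv1$ on $\mathcal W'$.

**For** $t=1,\dots,T$:

1. Set $U_t=\sum_wu_t(w)$, $\pi_t=u_t/U_t$ and $p_t=(1-\gamma)\pi_t+\gamma\mu$.
2. Draw $W_t\sim p_t$, buy $s(W_t)$, predict $\sum_{i=1}^dW_{t,i}x_{t,i}$, and observe $y_t$.
3. For $w\in\mathcal W'$, set $g_t(w)=\tilde\ell_t(w)+c(w)$ and $u_{t+1}(w)=u_t(w)e^{-\eta g_t(w)}$.

---

**Theorem 2.1.** *Let $K$ be admissible and $T\ge1$. There are parameters for which LQDExp3 satisfies, on every sequence of examples,*

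$$\mathbb E[R_T]\le6\big(2y_{\lim}(K+y_{\lim})+\|c\|_1\big)\sqrt{dT\ln(2T+1)}.\tag{5}$$

*For $T\ge2$, the right side is at most $10\,\Phi(K)$. Hence, by Lemma 2.1, the derived bound holds under (1), and the stated bound holds for $\ell_p$ norms with $1\le p\le2$, both with $C=10$.*

The source also discusses restricting supports to a family $\mathcal G$, which can make the weight set non-convex. Our proof uses convexity only to find a vector whose support contains all the others. In general, suppose that $\kappa$ supports suffice to cover every pair of features that can be used together; one can always take $\kappa\le d^2$. Then (5) holds with an extra factor $\sqrt\kappa$ (see the end of Appendix A.1). The range calculation in the original proof uses $q_t(i,j)\ge\gamma$ for all such pairs, which is the case $\kappa=1$.

The following lower bound shows that the stated bound needs a restriction on the norm.

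**Theorem 2.2.** *Let $d\ge34$ be even and $T\ge4d^{12}$. Let $\mathcal W$ be the unit $\ell_1$ ball, $\mathcal X$ the unit $\ell_\infty$ ball, and $c_i=1/d$ for $1\le i\le d$. For every algorithm there is a sequence with $|y_t|\le1$ on which*

$$\mathbb E[R_T]\ge d\sqrt T/200.\tag{6}$$

Here $y_{\lim}=\|c\|_1=E_{\mathcal G}=1$. At $T=4d^{12}$ the stated bound would be $O(\sqrt{dT\ln d})$, which contradicts (6) for large $d$. Multiplying the examples by $d^{-1/p}$ and the prices by $d^{-2/p}$ puts the features in the unit $\ell_p$ ball and gives regret at least $d^{1-2/p}\sqrt T/200$. So the stated bound fails for every $p>4$.

## 3 Conclusions

The regret bound for LQDExp3 follows from one weighted Cauchy–Schwarz inequality, rounding, and the usual potential argument. This proof recovers the bound that the original proof derives, and it establishes the stated bound for $1\le p\le2$, including the Euclidean case. The stated bound is false for $p>4$. We leave open the range $2<p\le4$, and whether the factor $\sqrt\kappa$ for restricted supports can be removed.

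## Appendix

### A.1 Upper Bound on the Regret

**Proof of Lemma 2.1.** The case $x=0$ is trivial. For (a), take $a_i=|x_i|^p/\|x\|_p^p$ and let $p^*$ be the dual exponent. Hölder's inequality with exponents $p^*/2$ and $p/(2-p)$ bounds the left side of (2):

$$\|x\|_p^p\sum_{i:\,x_i\ne0}w_i^2|x_i|^{2-p}\le\|w\|_{p^*}^2\|x\|_p^2\le y_{\lim}^2.$$

For (b), take $a_i=|x_i|/\|x\|_1$. The left side of (2) is then $\|x\|_1\sum_iw_i^2|x_i|\le X_1W_\infty y_{\lim}$. ∎

**Proof of Lemma 2.2.** Unbiasedness holds term by term in (4). By Cauchy–Schwarz and (3),

$$\tilde\ell_t(w)^2\le\Big(\sum_{i,j}\frac{(w_ix_{t,i})^2(w_jx_{t,j})^2}{b_ib_j}\Big)\sum_{i,j\in s(w)\cap s(W_t)}\frac{b_ib_j}{q_t(i,j)^2}\le B^2\sum_{i,j\in s(w)\cap s(W_t)}\frac{b_ib_j}{q_t(i,j)^2}.\tag{7}$$

Since $\sum_{i,j}b_ib_j=1$, the last sum is at most $1/\gamma^2$. For $w=V_t$, its $(i,j)$ term is present with probability $q_t(i,j)^2$, so its conditional expectation is at most $1$. ∎

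**Proof of Theorem 2.1.** Put $M=B+\|c\|_1$, $D=d\ln(2T+1)$ and $h_t(w)=\ell_t(w)+c(w)$. We must show that $\mathbb E[R_T]\le6M\sqrt{DT}$. By (3), $0\le h_t\le M$, so $R_T\le MT$ and we may assume $D\le T$.

*Rounding.* Let $m_i=\sup_{\mathcal W}|w_i|$. Give each $w\in\mathcal W$ the code

$$\big(\operatorname{sgn}(w_i)\,\lceil T|w_i|/m_i\rceil\big)_{1\le i\le d}\in\{-T,\dots,T\}^d,$$

with entry $0$ if $m_i=0$. Let $\mathcal W'$ contain one vector of $\mathcal W$ for each code that occurs. Then $\ln|\mathcal W'|\le D$.

Vectors $v,w$ with the same code have the same support and satisfy $|v_i-w_i|\le m_i/T$. By (3), $m_i|x_{t,i}|\le\sqrt B$, so their predictions differ by at most $d\sqrt B/T$. Both prediction errors are at most $\sqrt B$ in absolute value, so $|h_t(v)-h_t(w)|\le2dB/T$. Thus competing with $\mathcal W'$ instead of $\mathcal W$ changes the regret by at most $2dB$.

*Parameters.* Choose $w^\circ\in\mathcal W'$ whose support has the largest size occurring in $\mathcal W$. This support contains every $s(w)$, because for small $\lambda>0$ the vector $(1-\lambda)w^\circ+\lambda w\in\mathcal W$ has support $s(w^\circ)\cup s(w)$. Let $\mu$ be the point mass at $w^\circ$, so that Lemma 2.2 applies. Set

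$$\gamma=\tfrac12\sqrt{D/T}\le\tfrac12,\qquad\eta=\gamma/M.$$

*Potential.* By Lemma 2.2, $\eta g_t\ge-B/M\ge-1$. We use $e^{-z}\le1-z+z^2$ for $z\ge-1$, and then $\ln(1+z)\le z$. For every $v\in\mathcal W'$ this gives

$$-\eta\sum_tg_t(v)-D\le\ln\frac{U_{T+1}}{U_1}=\sum_t\ln\langle\pi_t,e^{-\eta g_t}\rangle\le\sum_t\Big(-\eta\langle\pi_t,g_t\rangle+\eta^2\langle\pi_t,g_t^2\rangle\Big).\tag{8}$$

Lemma 2.2 also gives $\mathbb E_t[g_t]=h_t$. Together with $\pi_t\le2p_t$ and the triangle inequality in $L^2$, it gives

$$\mathbb E_t\langle\pi_t,g_t^2\rangle\le2\,\mathbb E_t[g_t(V_t)^2]\le2(B+\|c\|_1)^2=2M^2.$$

The learner's conditional expected loss, including prices, is $\langle p_t,h_t\rangle\le\langle\pi_t,h_t\rangle+\gamma M$. Take expectations in (8), with $v$ the best vector in $\mathcal W'$, to obtain

$$\mathbb E[R_T]\le\frac D\eta+2\eta M^2T+\gamma MT+2dB=\tfrac72M\sqrt{DT}+2dB\le6M\sqrt{DT}.$$

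The last step uses $d\le D\le\sqrt{DT}$. This proves (5).

Finally, Cauchy–Schwarz gives $M^2\le(4y_{\lim}^2+\|c\|_1)\big((K+y_{\lim})^2+\|c\|_1\big)$, and $2T+1\le T^{5/2}$ for $T\ge2$. So the bound is at most $6\sqrt{5/2}\,\Phi(K)\le10\,\Phi(K)$. ∎

*Restricted supports.* For a non-convex weight set, let $\mu$ be uniform on $\kappa$ vectors of $\mathcal W'$ whose supports cover all usable pairs. Lemma 2.2 then applies with $\gamma/\kappa$ in place of $\gamma$. We may assume $\kappa D\le T$. With $\gamma=\frac12\sqrt{\kappa D/T}$ and $\eta=\gamma/(\kappa M)$, the same calculation gives $6M\sqrt{\kappa DT}$.

### A.2 Lower Bound

**Proof of Theorem 2.2.** Set $\delta=1/(2d)$ and $\varepsilon=d/(8\sqrt T)$. Each feature costs $2\delta$, and $\varepsilon\le\delta^2$. Divide the features into two equal halves. A *cross pair* consists of one feature from each half, so there are $d^2/4$ cross pairs. Call every other set of features *wasteful*.

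*The reference distribution $P_0$.* The label $y$ is a uniform sign. A *noisy copy* of $y$ equals $y$ with probability $2/3$ and $-y$ otherwise. Distinct copies are independent given $y$. An example is of one of two types:

- With probability $1-\delta$ it is *ordinary*: one noisy copy is drawn for each half, and all features in that half equal it.
- With probability $\delta$ it is *rare*: each feature gets its own noisy copy.

The least mean squared error for predicting $y$ from one copy is $8/9$. From two copies $z,z'$ it is $4/5$, attained by $\mathbb E[y\mid z,z']=\frac3{10}(z+z')$.

Define the *risk* of a set $S$ as its price plus the least mean squared error of any predictor based on $S$. Under $P_0$, each cross pair has risk $r=4/5+4\delta$, attained by a vector in $\mathcal W$.

A wasteful set either lies in one half or has at least three elements. Counting errors only on ordinary examples, its risk is at least $\frac89(1-\delta)$ in the first case and at least $\frac45(1-\delta)+6\delta$ in the second. Since $d\ge34$, both values are at least $r+\delta$.

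*Planting a pair.* For a cross pair $e=\{i,j\}$, define $P_e$ by changing only the rare examples. In these, subtract $\varepsilon x_ix_j/(9\delta)$ from the conditional probability of $(x_i,x_j)$ given $y$. The other features remain independent noisy copies.

The four unperturbed probabilities are at least $1/9$, and the perturbation vanishes when summed over either coordinate. Hence the likelihood ratio of the observation $(x_S,y)$ under $P_e$ relative to $P_0$

- equals $1$ if $S$ is a cross pair other than $e$;
- lies in $[1-\varepsilon,\,1+\varepsilon]$ if $S=e$, because under $P_0$ this observation has the same law on both types of example;
- lies in $[1-\varepsilon/\delta,\,1+\varepsilon/\delta]$ for every $S$.

Under $P_e$, therefore, the other cross pairs still have risk $r$. Wasteful sets have risk at least $(1-\delta)(r+\delta)\ge r$, since $\varepsilon/\delta\le\delta$ and $r+\delta\le1$.

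The perturbation lowers $\mathbb E[x_ix_j]$ by $4\varepsilon/9$ and leaves $\mathbb E[x_iy]$ and $\mathbb E[x_jy]$ unchanged. It thus lowers the error of $\frac3{10}(x_i+x_j)$ by $2\varepsilon/25$, so $e$ has risk at most $r-2\varepsilon/25$.

The risk of $e$ is attained in $\mathcal W$. Indeed, the law of $(x_i,x_j,y)$ is invariant under swapping $x_i$ with $x_j$ and under negating all three variables. So $\mathbb E[y\mid x_i,x_j]=\beta(x_i+x_j)$ for some $|\beta|\le1/2$.

*Change of measure.* Let $R$ be the algorithm's largest expected regret over sequences with entries $\pm1$. We may assume $R\le d\sqrt T$. Let $N_e$ count the rounds in which it buys exactly $e$, and let $N$ count its wasteful purchases. Write $\mathbb E_0$ and $\mathbb E_e$ for expectations when the examples are drawn independently from $P_0$ and $P_e$. The risk comparisons give

$$R\ge\delta\,\mathbb E_0[N],\qquad R\ge\frac{2\varepsilon}{25}\big(T-\mathbb E_e[N_e]\big).\tag{9}$$

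Choose $e$ with $\mathbb E_0[N_e]\le4T/d^2$. A likelihood ratio within $1\pm\theta$, where $\theta\le1/2$, gives Kullback–Leibler divergence at most $\theta^2$, because $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$. By the chain rule and (9), the divergence of the law of the whole interaction under $P_0$ from its law under $P_e$ is at most

$$\varepsilon^2\,\mathbb E_0[N_e]+\frac{\varepsilon^2}{\delta^2}\,\mathbb E_0[N]\le\varepsilon^2\Big(\frac{4T}{d^2}+8d^4\sqrt T\Big)\le\frac{8\varepsilon^2T}{d^2}=\frac18.$$

The second inequality uses $\sqrt T\ge2d^6$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence $\mathbb E_e[N_e]\le4T/d^2+T/4\le T/2$, and (9) yields

$$R\ge\frac{\varepsilon T}{25}=\frac{d\sqrt T}{200}.\qquad∎$$
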